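# MODERATE DEVIATIONS FOR STATIONARY BOOTSTRAP EMPIRICAL PROCESSES OF ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the tails the stationary bootstrap empirical process keeps its Gaussian exponent, and what replaces that exponent afterwards. The data are stationary and associated, with a continuous marginal distribution and rank covariances $O(k^{-a})$, $a>3$. The mean block length tends to infinity and equals $n^{\varrho+o(1)}$, $0\le\varrho\le1$. For deviations of size $n^\beta$ with $0<\beta<1/2-\min\{\varrho,1/(a+1)\}$, a functional moderate deviation principle holds conditionally on almost every sample. Its rate function is the Gaussian one multiplied by $\max\{1,\,2-(1-\varrho)/(2\beta)\}$. The factor does not depend on the law of the data, so it can be removed from bootstrap tail probabilities. An example shows that the range of $\beta$ cannot be enlarged, except possibly by its upper endpoint.

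*2020 Mathematics Subject Classification.* 60F10, 62F40, 62G30.

*Key words and phrases.* Stationary bootstrap, empirical process, moderate deviations, associated random variables.

## 1. Introduction, notations and assumptions

Let $\{X_i,\ i\in\mathbb Z\}$ be a stationary sequence with distribution function $F$. It is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and $G_n=\sqrt n(F_n-F)$. Let $G$ be the centered Gaussian process with
$$\operatorname{Cov}(G(s),G(t))=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbb I(X_0\le s),\mathbb I(X_k\le t)).$$
Yu [20], Shao and Yu [16] and Louhichi [11] proved that $G_n$ converges weakly to $G$ when the sequence is associated and its covariances decay fast enough.

The stationary bootstrap of Politis and Romano [14] arranges the data on a circle and concatenates blocks until $n$ values $X_1^*,\dots,X_n^*$ are obtained. The blocks have independent uniform starting points and independent geometric lengths with parameter $p=1-q$. We write $P^*$ and $E^*$ for probability and expectation given the data, $F_n^*$ for the empirical distribution function of the resample, and
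$$G_n^*=\sqrt n(F_n^*-F_n).$$
Following the work of Peligrad [13] on blocks of fixed length, Hwang [9] studied the almost sure convergence of $G_n^*$ to $G$ for associated data. The blocks in [9] are long: $p=cn^{-\varrho}$ with $1/2<\varrho<1$.

The exponent $\varrho$ leaves no trace in the limit $G$. Yet a resample has only about $np$ blocks, and fluctuations of their sum should stop being Gaussian near the level $\sqrt{np}$. With blocks of fixed length, the bootstrap distribution simply ends near that level (Remark 2.3). A stationary resample can go further by cutting itself into more blocks. This raises the question of what probability it assigns to $\{\|G_n^*\|_\infty>n^\beta\}$.

Earlier results on bootstrap tails do not cover this situation. For independent observations, Hall [8] and Wood [18] studied relative errors, Barbe and Bertail [2] large deviations, and Ermakov [7] moderate deviations of the bootstrap empirical measure. Jing [10] studied tail accuracy of the block bootstrap for the mean. Trashorras and Wintenberger [17] proved a conditional large deviation principle for blocks whose length does not grow with $n$. We know of no earlier moderate deviation principle for the stationary bootstrap, even for independent data.

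We show that the Gaussian exponent is correct up to $\beta=(1-\varrho)/2$. Beyond that point it is multiplied by an explicit factor between $1$ and $2$, because the cheapest way to deviate is to reuse the most extreme stretches of the sample. The mechanism is related to the rare stretch strategy for copolymers [4], and to the quenched large deviation principle of Birkner, Greven and den Hollander [3], whose rate function also records the cost of reaching rare stretches. The size of the extreme stretches follows the pattern found by Csörgő and Révész [5] for Brownian motion.

Our assumptions are as follows.

**(A1):** $\{X_i\}$ is stationary and associated, $F$ is continuous, and $\operatorname{Cov}(F(X_0),F(X_k))=O(k^{-a})$ for some $a>3$.

**(A2):** $p=p_n\to0$ and $\log(1/p)/\log n\to\varrho\in[0,1]$.

For covariances that decay as a power, $a>3$ is the dependence condition of [9]. Put
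$$\beta_c=\frac12-\min\Big\{\varrho,\frac1{a+1}\Big\},\qquad \gamma=\max\Big\{1,\ 2-\frac{1-\varrho}{2\beta}\Big\}.\tag{1}$$

Section 2 states the theorems and the lemmas behind them, and Section 3 gives applications. The proofs are in Section 4, and Section 5 lists the known results that they use.

## 2. Main results

Let $\ell^\infty(\mathbb R)$ be the space of bounded functions with the supremum norm. The Gaussian rate function on it is
$$I(\varphi)=\sup\Big\{\sum_j b_j\varphi(t_j)-\frac12\operatorname{Var}\sum_jb_jG(t_j)\Big\},$$
where the supremum is over all finite families of real numbers $b_j,t_j$.

**Theorem 2.1.** *Assume* (A1) *and* (A2), *and let $0<\beta<\beta_c$. Almost surely, $n^{-\beta}G_n^*$ satisfies under $P^*$ the large deviation principle in $\ell^\infty(\mathbb R)$ with speed $n^{2\beta}$ and good rate function $\gamma I$. That is, for every set $B$,*
$$-\gamma\inf_{B^\circ}I\le\liminf_{n\to\infty}\frac{\log P^*(n^{-\beta}G_n^*\in B)}{n^{2\beta}}\le\limsup_{n\to\infty}\frac{\log P^*(n^{-\beta}G_n^*\in B)}{n^{2\beta}}\le-\gamma\inf_{\overline B}I .$$

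For independent data, (A1) holds with every $a$, and $n^{-\beta}G_n$ satisfies the same principle with rate $I$ for all $0<\beta<1/2$ (Wu [19]). The bootstrap then has the right tail exponent if and only if $\beta\le(1-\varrho)/2$. Further out, it replaces a tail probability $\alpha$ by $\alpha^{\gamma+o(1)}$, which is too small. In the range $1/2<\varrho<1$ of [9] we have $(1-\varrho)/2<1/4<\beta_c$, so both regimes occur for every $a>3$.

The bound $\beta_c$ cannot be raised.

**Theorem 2.2.** *For every $a>3$ there are a sequence satisfying* (A1) *and a point $t_0$ with the following property. If* (A2) *holds, $\beta_c<\beta<1/2$ and $x>0$, then almost surely*
$$n^{-2\beta}\log P^*\big(G_n^*(t_0)\le-xn^\beta\big)\to0 .$$

We do not treat the endpoint $\beta=\beta_c$.

**Remark 2.3.** Suppose that (A1) holds and $(1-\varrho)/2<\beta<1/2-1/(a+1)$. If the circular blocks have a fixed length $n^{\varrho+o(1)}\le n$, Lemma 2.4 below shows that every possible resample has $\|G_n^*\|_\infty\le n^{(1-\varrho)/2+o(1)}$. The bootstrap probability of $\{\|G_n^*\|_\infty>n^\beta\}$ is then eventually zero. The finite factor $\gamma$ is thus due to the randomness of the block length. In particular, $p$ times a geometric block length has an exponential limit and does not concentrate at $1$, as [9, Lemma 5.1] asserts. No result of [9] is used here.

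Replacing $X_i$ by $F(X_i)$, we may assume in the lemmas and their proofs that $X_0$ is uniform on $[0,1]$. A *window* is a set of consecutive indices. For $f$ of bounded variation, let
$$S_{i,L}(f)=\sum_{j=i+1}^{i+L}\Big(f(X_j)-\int_0^1f\Big),\qquad \|S_{i,L}\|=\sup_t|S_{i,L}(\mathbb I_{(t,1]})|,$$
and write $S_L=S_{0,L}$ and $\sigma^2(f)=\lim_LL^{-1}\operatorname{Var}S_L(f)$. A *step function* is a finite linear combination of the functions $\mathbb I_{(t,1]}$. Given $K\ge1$ and an integer $J$, put
$$\Omega_{i,L}=K\sup_{0\le t-s\le2^{-J}}|S_{i,L}(\mathbb I_{(s,t]})|,\qquad\Omega_L=\Omega_{0,L}.$$
A tilde marks the same quantities for circular windows of $X_1,\dots,X_n$, where $0\le i<n$ and $1\le L\le n$. The bracket $\langle\cdot\rangle$ denotes the average over these $n$ values of $i$.

The next three lemmas concern the data alone and assume (A1).

**Lemma 2.4.** (a) *For every $\epsilon>0$, all $y\ge1$ and all $T\le y^2$,*
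$$P(\|S_T\|>y^{1+\epsilon})\le C_\epsilon Ty^{-a-1+\epsilon}.$$
(b) *Almost surely, for every $\epsilon>0$ and all large $n$, every window of length $L$ in $[1,2n]$ satisfies*
$$\|S_{i,L}\|\le n^\epsilon\big(\sqrt L+n^{1/(a+1)}\big).\tag{2}$$
*The same bound holds for circular windows.*

**Lemma 2.5.** *Let $\lambda=(a-1)/2$.*

(a) *Let $f$ be a step function and $v_0>\sigma^2(f)$. Then $S_L(f)/\sqrt L$ converges in law to $N(0,\sigma^2(f))$. Moreover, $\Xi_L=|S_L(f)|$ satisfies, for every $\epsilon>0$ and uniformly in $z\ge0$,*
$$P(\Xi_L\ge z\sqrt L)\le3e^{-z^2/(2v_0)}+O(L^{-\lambda+\epsilon}).\tag{3}$$
(b) *For every $K$ there is $J=J(K)$ such that* (3) *holds for $\Xi_L=\Omega_L$ with $v_0=1$.*

**Lemma 2.6.** *Let $\Xi$ and $v_0$ be as in either part of Lemma 2.5, and put $\xi_{i,L}=\tilde\Xi_{i,L}/\sqrt L$. Fix $v>v_0$ and $2/(a+1)<u<u'<1$. Almost surely, the following statements hold for all large $n$.*

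(a) *For $L\le n^{u'}$ we have $\langle\xi_{i,L}^2\rangle\le7v_0+C/L$. For a step function $f$, the empirical law of the numbers $\tilde S_{i,L}(f)/\sqrt L$ converges to $N(0,\sigma^2(f))$, with convergence of second moments, whenever $L\to\infty$ and $L\le n^{u'}$.*

(b) *For $n^u\le L\le n^{u'}$,*
$$\max_i\xi_{i,L}^2\le2v\log(n/L),\qquad\big\langle\exp\{\xi_{i,L}^2/(2v)\}\big\rangle\le C_0,$$
*where $C_0$ depends only on $v/v_0$.*

(c) *Let $f$ be a step function and $0<v_-<\sigma^2(f)$. For $n^u\le L\le n^{u'}$, some window of length $L$ in $[1,n]$ has $S_{i,L}(f)\ge\{2v_-L\log(n/L)\}^{1/2}$.*

The last lemma concerns the bootstrap. Define
$$m=n^{1-2\beta},\qquad\theta=m^{-1/2},\qquad Z_n(f)=E^*\exp\Big\{\theta\sum_{i=1}^n\Big(f(X_i^*)-\int_0^1f\Big)\Big\}.$$

**Lemma 2.7.** *Assume* (A1), (A2) *and $0<\beta<\beta_c$.*

(a) *For each step function $f$, almost surely $n^{-2\beta}\log Z_n(f)\to\sigma^2(f)/(2\gamma)$.*

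(b) *There is an absolute constant $C_1$ such that, for every $K$, almost surely*
$$\limsup_{n\to\infty}\ n^{-2\beta}\sup_{|b|\le K,\ 0\le t-s\le2^{-J(K)}}\log Z_n(b\,\mathbb I_{(s,t]})\le C_1 .$$

Part (a) gives the finite-dimensional deviations in Theorem 2.1, and part (b) gives exponential equicontinuity.

## 3. Applications

Throughout this section we assume (A1), (A2) and $0<\beta<\beta_c$, and $x$ is positive.

### 3.1. The Kolmogorov–Smirnov statistic

Let $\sigma_*^2=\sup_t\operatorname{Var}G(t)$. Association gives $\sigma_*^2\ge1/4$.

**Theorem 3.1.** *Put $H_n=-\log P^*(\|G_n^*\|_\infty>xn^\beta)$. Almost surely,*
$$H_n\sim\gamma\,\frac{x^2n^{2\beta}}{2\sigma_*^2}\qquad\text{and}\qquad\frac{H_n}{\max\{1,\ 2-\log(np)/\log H_n\}}\sim\frac{x^2n^{2\beta}}{2\sigma_*^2}.$$

The correction on the right uses only $np$ and the bootstrap probability itself. It restores the Gaussian exponent in both regimes without knowledge of $\beta$, $a$ or $\sigma_*^2$.

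### 3.2. Stationary bootstrap quantiles

For $0<\alpha<1$, let $t_\alpha$, $\hat t_{n,\alpha}$ and $t^*_{n,\alpha}$ be the $\alpha$-quantiles of $F$, $F_n$ and $F_n^*$.

**Theorem 3.2.** *If $F$ is differentiable at $t_\alpha$ and $F'(t_\alpha)>0$, then almost surely*
$$n^{-2\beta}\log P^*\big(\sqrt n(t^*_{n,\alpha}-\hat t_{n,\alpha})>xn^\beta\big)\to-\gamma\,\frac{x^2F'(t_\alpha)^2}{2\operatorname{Var}G(t_\alpha)} .$$

## 4. Proofs

We begin with three tools. The letters $C$ and $c$ denote positive constants that may change from line to line.

*Variances.* Let $f$ have supremum norm and total variation at most $D$. By Lemma 5.1, $|\operatorname{Cov}(f(X_0),f(X_k))|\le C_Dk^{-a/3}$. The same covariance is at most $2D\int|f|$. Summing the smaller bound over $k$ gives
$$\operatorname{Var}S_L(f)\le C_DL\Big(\int|f|\Big)^\kappa,\qquad\kappa=1-3/a>0.\tag{4}$$

*Ramps.* For a bounded nondecreasing $h$, write $\Gamma_k(h)=\operatorname{Cov}(h(X_0),h(X_k))$. As in [11, 20], we smooth indicators. For $1/w\in\mathbb N$ and $l\in\mathbb Z$, let $r_l(x)=\min\{1,(x/w-l)_+\}$. Then $|S_L(r_l)|\le\|S_L\|$, and for $lw\le t<(l+1)w$,
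$$S_L(r_{l+1})-2wL\le S_L(\mathbb I_{(t,1]})\le S_L(r_{l-1})+2wL.\tag{5}$$
The ramps that are nonconstant on $[0,1]$ add up to $x/w$, and all their cross covariances are nonnegative. Hence
$$\sum_l\Gamma_k(r_l)\le Cw^{-2}k^{-a}.\tag{6}$$

*Decoupling.* Say that $\Phi$ is *controlled by* $h$ if $|\Phi(x)-\Phi(x')|\le\sum_i|h(x_i)-h(x_i')|$. The following lemma rests on Newman's argument [12].

**Lemma 4.1.** (a) *If $\Phi$ and $\Psi$ are controlled by $h$ and depend on disjoint index sets $A$ and $B$, then $|\operatorname{Cov}(\Phi,\Psi)|\le\sum_{i\in A,\,j\in B}\Gamma_{|i-j|}(h)$.*

(b) *Let $V_1,V_2,\dots$ be controlled by $h$ and depend on windows in $[1,L]$ that are at least $g$ apart. Let $V_1',V_2',\dots$ be independent variables with the same marginal laws, and put $\Delta=L\sum_{k\ge g}\Gamma_k(h)$. For all $x$ and all $d>0$,*
$$P\Big(\sum V_j\ge x\Big)\le P\Big(\sum V_j'\ge x-d\Big)+Cd^{-2}\Delta,$$
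*and the same holds with $V$ and $V'$ interchanged. If $0\le V_j\le1$, then $E\prod V_j\le\prod EV_j+\Delta$.*

*Proof.* Let $H_A=\sum_{i\in A}h(X_i)$. The functions $H_A\pm\Phi$ and $H_B\pm\Psi$ are nondecreasing. Adding the resulting covariance inequalities in pairs proves (a).

Applying (a) to one factor at a time gives the product bound. It also gives
$$\Big|Ee^{it\sum V_j}-\prod Ee^{itV_j}\Big|\le4t^2\Delta .$$
Let $\varphi$ be the indicator of $[x-d/2,R]$, with $R$ large, convolved with a fixed smooth density rescaled to $[-d/2,d/2]$. On the bounded range of the sums, $\mathbb I_{[x,\infty)}\le\varphi\le\mathbb I_{[x-d,\infty)}$. Also $\int t^2|\hat\varphi(t)|\,dt\le Cd^{-2}$, uniformly in $R$. Fourier inversion completes the proof. □

To *clip* a variable at $y$ means to project it onto $[-y,y]$. Clipping preserves control by $h$.

*Proof of Lemma 2.4.* (a) We may assume that $y$ is large. Choose $\delta\le\min\{\epsilon,1\}/2$ with $1/\delta$ an integer, and put $y_k=y(\log y)^{2k}$. We show by induction on $k\le1/\delta$ that
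$$P(\|S_T\|>y_k)\le C_kTy^{-a-1+2\delta}\qquad(T\le y^{1+k\delta}).\tag{7}$$
The case $k=1/\delta$ implies (a). The case $k=0$ is trivial, since $\|S_T\|\le T$.

Assume (7) for some $k<1/\delta$. Let $g=\lfloor y^{1+k\delta}\rfloor<T\le y^{1+(k+1)\delta}$ and $w=1/\lceil T/y\rceil$. Cut $[1,T]$ into blocks of length $g$, the last possibly shorter. For each ramp $r_l$, clip its block sums at $y_k$. By (7), outside an event of probability $C_kTy^{-a-1+2\delta}$, no clipping takes effect for any $l$.

Consider the odd blocks and the even blocks separately. In either family the clipped variables have total mean at most $CTgy^{-a-1+2\delta}\le y$ in absolute value, and total variance at most $CT\le Cy^2$. By Bernstein's inequality, the sum of independent copies exceeds $y_{k+1}/4$ in absolute value with probability at most $2e^{-c(\log y)^2}$. This remains negligible after summing over the $O(y)$ nonconstant ramps.

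Now apply Lemma 4.1(b) with $d=y$. By (6), the errors summed over all ramps are at most
$$Cy^{-2}Tw^{-2}g^{1-a}\le CTy^{-4+2\delta}g^{3-a}\le CTy^{-a-1+2\delta}.$$
Outside these events, (5) gives $\|S_T\|\le2(y_{k+1}/4+y)+2y\le y_{k+1}$. This completes the induction.

(b) Let $N$ be a power of two. Apply (a) to every dyadic block of length $T$ in $[1,N]$, with $y=\max\{\sqrt T,N^{1/(a+1)+\epsilon}\}$. For small $\epsilon$ the probabilities add up to $O(N^{-c})$, which is summable along powers of two. Every window is a union of $O(\log N)$ dyadic blocks, and every circular window is a union of at most two windows. The Borel–Cantelli lemma gives (2), after renaming $\epsilon$. □

*Proof of Lemma 2.5.* We may assume that $L$ is large. By monotonicity in $z$, it is enough to prove (3) for $z\le\log L$. Take $w=2^{-W}$, where $W=\lceil\log_2(\sqrt L\log 3L)\rceil$, so that $wL=o(\sqrt L)$.

Fix a small $\epsilon$. Cut $[1,L]$ into alternating long and short blocks, of lengths $T=\lfloor L^{1-4\epsilon}\rfloor$ and $g=\lfloor L^{1-8\epsilon}\rfloor$. Let $\mathcal E$ be the event that $\|S\|\le L^{1/2-\epsilon}$ on every block. By Lemma 2.4(a) with $y=L^{1/2-2\epsilon}$, the probabilities of failure on the individual blocks add up to $O(L^{-\lambda+C\epsilon})$.

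Let $f$ have total variation at most $D$ and be controlled by $h$. Clip its block sums at $DL^{1/2-\epsilon}$, which changes nothing on $\mathcal E$. Let $S'(f)$ be the sum of independent copies of the clipped sums over the long blocks. Since $\lambda>1$, clipping changes the total mean by $o(1)$ and the total variance by $o(L)$.

The short blocks have total variance $O(L^{1-4\epsilon})$. Put $d=L^{1/2-\epsilon/2}$. Lemma 4.1(b) for both families, together with Bernstein's inequality for the short one, gives
$$\begin{aligned}P(\mathcal E,\ S_L(f)\ge x)&\le P(S'(f)\ge x-3d)+e(h),\\ P(S'(f)\ge x+3d)&\le P(S_L(f)\ge x)+P(\mathcal E^c)+e(h),\end{aligned}\tag{8}$$
where
$$e(h)=CL^\epsilon\sum_{k\ge g}\Gamma_k(h)+C\exp(-cL^{\epsilon/2}).$$
For $h(x)=Cx/w$ we have $e(h)=O(L^{2-a+C\epsilon})$. Note that $2-a<-\lambda$, because $a>3$.

(a) Replacing indicators by ramps gives functions $f^-\le f\le f^+$ with bounded total variation, Lipschitz constant $C/w$, and $\int(f^+-f^-)\le Cw$. Thus
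$$S_L(f^-)-o(\sqrt L)\le S_L(f)\le S_L(f^+)+o(\sqrt L).$$
By (4), $\operatorname{Var}S'(f^\pm)=L\sigma^2(f)+o(L)$. The summands of $S'(f^\pm)$ are $O(L^{1/2-\epsilon})$. Therefore (8) and Lindeberg's theorem give the normal limit, while (8) and Bernstein's inequality give (3).

We also record a lower bound. Suppose that $\sigma^2(f)>0$. Uniformly for $|b|\le C\log L$, the logarithmic moment generating function of $(S'(f^-)-ES'(f^-))/\sqrt L$ at $b$ is $(1+o(1))b^2\sigma^2(f)/2$. By Lemma 5.2 and (8), for $z\to\infty$ with $z\le\log L$,
$$P(S_L(f^-)\ge z\sqrt L)\ge\exp\Big\{-\frac{(1+o(1))z^2}{2\sigma^2(f)}\Big\}-O(L^{-\lambda+\epsilon}).\tag{9}$$

(b) By (5), $\Omega_L$ is at most
$$\Omega_L^+=K\max_{|l-l'|\le2^{W-J}+3}|S_L(r_l-r_{l'})|+4KwL.\tag{10}$$
We prove (3) for $\Omega_L^+$. It is trivial for $z<1$, so let $z\ge1$.

Put $f_{j,l}=r_{l2^{W-j}}-r_{(l+1)2^{W-j}}$. Up to sign, each difference in (10) is a sum of such functions, with at most two from each level $J-1\le j\le W$. Level $j$ contains $O(2^j)$ nonconstant functions, and (4) gives $\operatorname{Var}S'(f_{j,l})\le CL2^{-\kappa j}$.

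Let $z_j=z/\{8K(j-J+2)^2\}$. If $\Omega_L^+\ge z\sqrt L$, then $|S_L(f_{j,l})|\ge z_j\sqrt L$ for some $j$ and $l$. Also $z_j\sqrt L\gg d$. Apply (8) to $\pm f_{j,l}$, taking for $h$ the sum of the two ramps involved. Each ramp occurs at most twice at a given level. The argument for (6) therefore shows that the errors $e(h)$ add up to $O(L^{2-a+C\epsilon})$ over all $j$ and $l$. Bernstein's inequality now yields
$$P(\Omega_L^+\ge z\sqrt L)\le C\sum_{j\ge J-1}2^j\exp\Big\{-\frac{cz^22^{\kappa j}}{K^2(j-J+2)^4}\Big\}+O(L^{-\lambda+C\epsilon}).$$
For $J$ large enough, the first term is at most $e^{-z^2/2}$ for all $z\ge1$. □

*Proof of Lemma 2.6.* We work along the sequence $N=N_j=\lceil e^{\sqrt j}\rceil$. Consecutive terms have ratio tending to $1$, and every probability of order $N^{-c}$ is summable. Lengths are first restricted to the grid $\mathcal L$ consisting of the powers of two and the integers $\lceil(1+N^{-\delta})^k\rceil$. It has $O(N^\delta\log N)$ elements up to $N$. Here $\delta>0$ is chosen small compared with the other positive exponents below. We enlarge $[u,u']$ slightly to allow for rounding, and use repeatedly that
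$$L^{-\lambda+\epsilon}\le N^{-c}L/N\qquad(L\ge N^u)\tag{11}$$
for small $\epsilon$. This holds because $u(\lambda+1)>1$.

*Step 1: maxima.* Fix $v_0<v_1<v_2<v$, and let $L\in\mathcal L\cap[N^u,N^{u'}]$. Consider the windows in $[1,2N]$ of length at most $L$ whose endpoints are multiples of $\lfloor LN^{-\delta}\rfloor$. There are $O(N^{1+2\delta}/L)$ of them. By (3) and (11), with probability $1-O(N^{-c})$ they all satisfy
$$\Xi\le\{2v_1L\log(N/L)\}^{1/2},$$
simultaneously for all such $L$.

Only $O(N^\delta)$ of these windows start at the origin. Given $\tau>0$ and a sufficiently small $\delta$, they satisfy $\Xi\le\tau\sqrt{L\log N}$ with probability $1-O(N^{-c})$.

By (2), rounding endpoints changes $\Xi$ by $o(\sqrt L)$. A circular window that wraps around is the union of an ordinary window and a window starting at the origin. Since $\Xi$ is subadditive, a small $\tau$ gives, almost surely for large $n$,
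$$\Xi^2\le2v_2L\log(n/L)\qquad(n^u\le L\le n^{u'})\tag{12}$$
for all circular windows of length $L$ and all such windows in $[1,2n]$. This proves the first assertion of (b).

*Step 2: averages.* Let $\zeta_i$ be either $S_{i,L}(f)/\sqrt L$ or $\Omega_{i,L}^+/\sqrt L$, the latter being (10) on the shifted window. Let $L\le N^{u'}$. We use three kinds of nonnegative functions $\psi$:

- a bounded Lipschitz function;
- $\psi(z)=z^2$;
- $\psi(z)=\exp\{\min(z^2,\,2v_2\log(N/L))/(2v)\}$, only when $L\ge N^u$.

In each case $E\psi(\zeta_0)^r\le C$ for some $r>1$. For the second kind, use (3) and $|\zeta_0|\le C\sqrt L$, with $r<\lambda$. For the third, use (3) and (11), with $r<v/v_2$.

Put $\Psi_i=\min\{\psi(\zeta_i),N^\epsilon\}$. The mean of $\psi(\zeta_i)-\Psi_i$ is $O(N^{-\epsilon(r-1)})$. The variable $\Psi_i$ is controlled by $CN^{2\epsilon}h/\sqrt L$, where $h$ is the variation function of $f$ or $h(x)=Kx/w$. In both cases $\sum_{k\ge L}\Gamma_k(h)\le C$.

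Use boundedness for windows whose starting points are within $2L$ of each other, and Lemma 4.1(a) for the remaining pairs. This gives
$$\operatorname{Var}\sum_{i<N}\Psi_i\le CN^{1+4\epsilon}L.$$
For small $\epsilon$, the inequalities of Chebyshev and Markov show that
$$P\Big(\Big|\frac1N\sum_{i<N}\psi(\zeta_i)-E\psi(\zeta_0)\Big|>N^{-c}\Big)\le CN^{-c},$$
where $c$ does not depend on $\delta$. We can thus take a union over $\mathcal L$ and apply the Borel–Cantelli lemma. Doing so with $N_j$ and $N_{j+1}$ summands, and using $\psi\ge0$, extends the conclusion to every $n$ in between, with error $o(1)$.

Passing to circular windows changes at most $L$ summands. Their contribution is $o(1)$: use (2) for the second kind of $\psi$, and the bound $(L/n)(N/L)^{v_2/v}\to0$ for the third.

By (3), $E\zeta_0^2\le6v_0+o(1)$ as $L\to\infty$. For the third kind, $E\psi(\zeta_0)\le1+3v_0/(v-v_0)+o(1)$. Together with (12), the normal limit in Lemma 2.5 and a countable determining class of functions of the first kind, this proves (a) and (b) for lengths in $\mathcal L$. Bounded lengths are covered by the term $C/L$.

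*Step 3: other lengths.* Write $L=L'+L''$, where $L'\in\mathcal L$ and $0\le L''\le N^{-\delta}L$. Expanding $L''$ in base two and using (a) at powers of two gives
$$\langle\tilde\Xi_{i,L''}^2\rangle^{1/2}\le C\sqrt{L''}=o(\sqrt L).$$
This extends (a) to all $L$. If $L\ge n^u$, then (2) gives $\max_i\tilde\Xi_{i,L''}\le n^{-c}\sqrt L$. With (12), this extends (b).

*Step 4: a large window.* Choose $v_-<v_+<\sigma^2(f)$. For $L\in\mathcal L\cap[N^u,N^{u'}]$, put $z^2=2v_+\log(N/L)$. By (9) and (11),
$$P(S_L(f^-)\ge z\sqrt L)\ge N^cL/N.$$
Take $\lfloor N/(2L)\rfloor$ windows of length $L$ in $[1,N]$, separated by gaps of length $L$. On the $j$th window define
$$V_j=\min\{1,(z-S(f^-)/\sqrt L)_+\}.$$
These variables are controlled by $h(x)=Cx\log L$. By Lemma 4.1(b), the probability that $S(f^-)\le(z-1)\sqrt L$ on all the windows is at most
$$E\prod V_j\le\exp(-N^c/3)+CNL^{1-a}(\log L)^2.$$
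This is $O(N^{-c})$, since $u(a-1)>1$. The Borel–Cantelli lemma and the bound $S(f)\ge S(f^-)-o(\sqrt L)$ prove (c) on the grid. The other lengths follow from (2), as in Step 3. □

*Proof of Lemma 2.7.* Fix a sample for which (2) and the required conclusions of Lemma 2.6 hold. The rest of the argument is deterministic. Write $\sigma^2=\sigma^2(f)$, and note that $n/m=n^{2\beta}$.

*Step 1: a renewal formula.* Let $A_L=\langle\exp\{\theta\tilde S_{i,L}(f)\}\rangle$. Each of the $n-1$ gaps in the resample is a block boundary with probability $p$, independently of the others. Therefore
$$Z_n(f)=\sum_{k\ge1}\ \sum_{L_1+\dots+L_k=n}p^{k-1}q^{n-k}\prod_{j=1}^kA_{L_j}.\tag{13}$$
A possibly defective renewal process visits $n$ with probability at most one. Hence (13) implies
$$\sum_{L\le n}pq^{L-1}A_Le^{-\mu L}\le1\quad\Longrightarrow\quad Z_n(f)\le e^{\mu n}/p.\tag{14}$$
The term $\log(1/p)=O(\log n)$ is negligible compared with $n/m$.

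*Step 2: estimates for $A_L$.* Since $\beta<\beta_c$, at least one of two cases holds.

- *Case I: $\beta<1/2-1/(a+1)$.* Choose $2/(a+1)<u<1-2\beta<u'<1$, and put $L_*=n^u$.
- *Case II: $\varrho<1/2-\beta$.* Choose $\varrho<u''<1/2-\beta$, and put $L_*=n^{u''}$. Here $\gamma=1$.

In both cases $\theta\|\tilde S_{i,L}\|=o(1)$, uniformly for $L\le L_*$. This follows from (2) in Case I, and from $\|\tilde S_{i,L}\|\le L$ in Case II.

Put $e_2(x)=e^x-1-x$. Since $\langle\tilde S_{i,L}(f)\rangle=(L/n)S_n(f)$, the bound (2) gives $\theta\langle\tilde S_{i,L}(f)\rangle=o(L/m)$. Thus, uniformly in $L$,
$$A_L=1+o(L/m)+\langle e_2(\theta\tilde S_{i,L}(f))\rangle,\qquad\log A_L\ge-o(L/m),\tag{15}$$
where the second bound is Jensen's inequality.

We claim that for any $B\ge1$ and $\epsilon>0$, and all large $n$,
$$\Big|\log A_L-\frac{\sigma^2L}{2m}\Big|\le\frac{\epsilon L+C}{m}\tag{16}$$
for $L\le Bm$ in Case I, and for $L\le L_*$ in Case II.

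For $L\le L_*$, use $e_2(x)\sim x^2/2$ in (15) and apply Lemma 2.6(a). Bounded lengths are absorbed by $C/m$. For $L_*<L\le Bm$ in Case I, put $t=\sqrt{L/m}$. The function $e_2(tz)/t^2$ extends continuously to $[0,\sqrt B]\times\mathbb R$ and is bounded by $z^2e^{\sqrt B|z|}$. The weak convergence in Lemma 2.6(a) and the uniform integrability supplied by Lemma 2.6(b) give $A_L=e^{t^2\sigma^2/2}+o(t^2)$. This proves (16).

In Case I we also need longer windows. Let $v>\sigma^2$ and $0<s\le1$. The inequality $tz\le z^2/(2vs)+svt^2/2$ and both parts of Lemma 2.6(b) give
$$A_L\le C\,(n/m)^{1/s-1}e^{svL/(2m)}\qquad(m\le L\le n^{u'}).\tag{17}$$
For $L>n^{u'}$, the bound (2) gives
$$\log A_L=o(L/m).\tag{18}$$

*Step 3: upper bounds.* Suppose that, for some $b\ge0$,
$$A_L\le\exp\{(bL+C)/m\}\tag{19}$$
for all $L\le n$ in Case I, or for all $L\le L_*$ in Case II. Take $\mu=(b+\epsilon)/m$. The terms in (14) covered by (19) add up to at most
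$$e^{C/m}\sum_{L\ge1}pq^{L-1}e^{-\epsilon L/m}\le\frac{e^{C/m}}{1+\epsilon/(pm)}\le1-\frac1m$$
for large $n$, because $p\to0$. In Case II we have $\theta=o(p)$, so $A_L\le e^{C\theta L}\le e^{pL/2}$. The remaining terms then add up to $O(e^{-pL_*/2})=o(1/m)$. Thus (19) implies
$$\limsup_{n\to\infty}\,(m/n)\log Z_n(f)\le b.$$

By (16) with $B$ large, (17) with $s=1$, and (18), condition (19) holds for every $b>\sigma^2/2$. This is the required upper bound when $\gamma=1$.

If $\gamma>1$, we are in Case I, and $pm=n^{-2\beta(\gamma-1)+o(1)}$. Choose $1/\gamma<s<1$ and $\mu=(sv/2+\epsilon)/m$. By (16)–(18), the sum in (14) is at most
$$Cpm\,(n/m)^{1/s-1}=n^{2\beta(1/s-\gamma)+o(1)}\to0.$$
Letting $\epsilon\downarrow0$, $s\downarrow1/\gamma$ and $v\downarrow\sigma^2$ gives the upper bound $\sigma^2/(2\gamma)$.

*Step 4: lower bounds.* If $\sigma^2=0$, then (13) and (15) suffice. Assume $\sigma^2>0$. Passing to subsequences, we may suppose that either $\inf pm>0$ or $pm\to0$.

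Suppose first that $\inf pm>0$, so that $\gamma=1$. Jensen's inequality in (13) gives
$$\log Z_n(f)\ge E^*\sum_j\log A_{L_j}.$$
For fixed $B$, estimate (16) applies to all lengths up to $B/p$. The expected fraction of positions lying in longer blocks is at most $4e^{-B/2}$, and the expected number of blocks is at most $1+np=o(n)$. Use (16) for the shorter blocks and (15) for the longer ones. Letting $B\to\infty$ and $\epsilon\downarrow0$ gives the lower bound $\sigma^2/2$.

Suppose next that $pm\to0$. Then $\varrho\ge1-2\beta$, we are in Case I, and again $pm=n^{-2\beta(\gamma-1)+o(1)}$. Fix $0<v_-<\sigma^2$ and set
$$L=\Big\lceil\frac{4\beta\gamma^2}{v_-}\,m\log n\Big\rceil .$$
Lemma 2.6(c) provides an index $i$ with
$$\theta S_{i,L}(f)\ge(4\beta\gamma-o(1))\log n.$$
By (2) and Lemma 2.6(b), every window of length at most $2m$ has $\theta|S(f)|=O(\sqrt{\log n})$. The lower bound therefore persists for all windows with starting point in $[i,i+m]$ and length $L'\in[L-2m,L-m]$. For each such length,
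$$A_{L'}\ge(m/n)\,n^{4\beta\gamma-o(1)}.$$

Keep only those terms of (13) in which the first $k=\lfloor(n-1)/L\rfloor$ lengths lie in $[L-2m,L-m]$ and one further block fills the remaining positions. The last block and the powers of $q$ contribute at least $e^{-o(n/m)}$, by (15) and $pm\to0$. Each of the first $k$ blocks, summed over its possible lengths, contributes at least
$$p(m-1)\cdot(m/n)\,n^{4\beta\gamma-o(1)}=n^{2\beta\gamma-o(1)}.$$
Consequently
$$\log Z_n(f)\ge k(2\beta\gamma-o(1))\log n-o(n/m)=\Big(\frac{v_-}{2\gamma}-o(1)\Big)\frac nm .$$
Letting $v_-\uparrow\sigma^2$ completes the proof of (a).

*Step 5: proof of* (b). For all the functions $f=b\,\mathbb I_{(s,t]}$ in (b), we have $|\tilde S_{i,L}(f)|\le\tilde\Omega_{i,L}$. Hence, uniformly over these functions,
$$A_L\le1+o(L/m)+\langle e_2(\theta\tilde\Omega_{i,L})\rangle.$$
Apply Lemma 2.6 with $v_0=1$ and $v=2$. For $L\le L_*$, the last average is at most $(7L+C)/m$.

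In Case I, for $L_*<L\le n^{u'}$, put $t=\sqrt{L/m}$. For $z\ge0$ we have $e_2(tz)\le t^2e^{1+z^2/4}$ if $t\le1$, and $e_2(tz)\le e^{t^2+z^2/4}$ if $t\ge1$. Lemma 2.6(b) thus bounds the average by $e^{C't^2}-1$, with $C'$ absolute. Finally, (18) is uniform over these $f$.

So (19) holds uniformly, with an absolute constant $C_1$ in place of $b$. Step 3 proves (b). □

*Proof of Theorem 2.1.* Take a set of probability one on which (2) holds, Lemma 2.7(a) holds for all step functions with rational heights and jump points, and Lemma 2.7(b) holds for all integers $K$. Since $\log Z_n$ is convex, part (a) extends to real heights.

An arbitrary step function can be written as $f=f_0+f_1$, where $f_0$ has rational jump points and $f_1$ is a combination of indicators of arbitrarily short intervals, with a fixed number of terms and fixed coefficients. Given $\epsilon>0$, convexity and Lemma 2.7(b) allow us to arrange that
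$$\limsup n^{-2\beta}\log Z_n(b f_1/\epsilon)\le C_1\qquad(|b|\le1).$$
Convexity also gives
$$\begin{aligned}\log Z_n(f)&\le(1-\epsilon)\log Z_n\big(f_0/(1-\epsilon)\big)+\epsilon\log Z_n(f_1/\epsilon),\\ \log Z_n((1-\epsilon)f_0)&\le(1-\epsilon)\log Z_n(f)+\epsilon\log Z_n\big(-(1-\epsilon)f_1/\epsilon\big).\end{aligned}$$
By (4), $\sigma^2(f_0)\to\sigma^2(f)$ as the intervals shrink. Thus Lemma 2.7(a) holds for all step functions simultaneously.

Centering at the sample mean instead of $\int f$ changes $\log Z_n(f)$ by $\theta S_n(f)$, which is $o(n^{2\beta})$ by (2). Therefore
$$n^{-2\beta}\log E^*\exp\Big\{n^\beta\sum_jb_jG_n^*(t_j)\Big\}\to\frac1{2\gamma}\operatorname{Var}\sum_jb_jG(t_j).$$
Lemma 5.2 gives the finite-dimensional large deviation principles, with $\gamma$ times the Gaussian rate functions.

Intervals cut out at most $(n+1)^2$ different subsets of the sample. Chernoff's bound, a union bound and Lemma 2.7(b) give, for every $\tau>0$,
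$$\limsup_{n\to\infty}n^{-2\beta}\log P^*\Big(\sup_{|t-s|\le2^{-J(K)}}|G_n^*(t)-G_n^*(s)|>\tau n^\beta\Big)\le C_1-K\tau.\tag{20}$$
Let $K\to\infty$ and apply Lemma 5.3. On the original scale, the pseudometric is $|F(t)-F(s)|$. □

*Proof of Theorem 2.2.* Let $R_j$ be independent nonnegative integers with $P(R_j\ge k)=\frac12k^{-a-1}$ for $k\ge1$. Let $U_j$ be independent uniform variables, independent of the $R_j$. Put
$$\chi_i=\mathbb I(R_j>i-j\text{ for some }j\le i),\qquad t_0=P(\chi_0=0)\in(0,1).$$
Define $X_i=t_0U_i$ if $\chi_i=0$, and $X_i=t_0+(1-t_0)U_i$ if $\chi_i=1$. The sequence is stationary with uniform marginals. Its terms are nondecreasing functions of independent variables, so it is associated.

Unless $R_j>k-j$ for some $j\le0$, the variable $\chi_k$ agrees with one that is independent of $\chi_0$. Hence, for $k\ge1$,
$$\operatorname{Cov}(X_0,X_k)=\tfrac14\operatorname{Cov}(\chi_0,\chi_k)\le\sum_{j\le0}P(R_j>k-j)=O(k^{-a}),$$
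and (A1) holds.

Choose $u$ with $1/2-\beta<u<\min\{\varrho,1/(a+1)\}$, and put $r=\lceil n^u\rceil$. By the Borel–Cantelli lemma, almost surely for all large $n$, some $1\le j\le n/2$ has $R_j\ge r$. The sample then contains a window of $r$ values that all exceed $t_0$.

Let $k=\lceil2xn^{1/2+\beta}/(t_0r)\rceil$, so that $kr=o(n)$. Since $pr\to0$, the bootstrap probability that the first $k$ blocks all equal this window is
$$(pq^{r-1}/n)^k=\exp\{-O(k\log n)\}=\exp\{-o(n^{2\beta})\}.$$
Given this event, let $Y$ count the remaining resampled values that are at most $t_0$. Its mean is $(n-kr)F_n(t_0)$. By Markov's inequality, $Y$ is less than its mean plus one with probability at least $1/(n+1)$. In that case, since $F_n(t_0)\to t_0$,
$$\sqrt n\,G_n^*(t_0)\le1-krF_n(t_0)\le-xn^{1/2+\beta}$$
for large $n$. This proves the theorem. □

*Proof of Theorem 3.1.* The minimum of $I(\varphi)$ subject to $\varphi(t)=y$ is $y^2/(2\operatorname{Var}G(t))$. The infimum of $I$ over $\{\|\varphi\|_\infty>x\}$, or over its closure, is therefore $x^2/(2\sigma_*^2)$. Theorem 2.1 gives the first assertion. It follows that $\log(np)/\log H_n\to(1-\varrho)/(2\beta)$, which gives the second. □

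*Proof of Theorem 3.2.* By (2), $\|F_n-F\|_\infty=O(n^{-1/2+\epsilon})$, and hence $\hat t_{n,\alpha}-t_\alpha=O(n^{-1/2+\epsilon})$. For $t_n=\hat t_{n,\alpha}+xn^{\beta-1/2}$, differentiability gives
$$F_n(t_n)-\alpha=(xF'(t_\alpha)+o(1))\,n^{\beta-1/2}.$$
The event in the theorem is $\{F_n^*(t_n)<\alpha\}$, which equals
$$\{n^{-\beta}G_n^*(t_n)<-xF'(t_\alpha)+o(1)\}.$$
By (20), replacing $t_n$ with $t_\alpha$ does not change the exponential rate. Since $\operatorname{Var}G(t_\alpha)\ge\alpha(1-\alpha)>0$, Theorem 2.1 gives the result. □

## 5. Appendix

Besides Bernstein's inequality and classical limit theorems, the proofs use the following results.

**Lemma 5.1** ([15, 20]). *If $U$ and $V$ are associated and uniform on $[0,1]$, then, with an absolute constant $C$,*
$$\sup_{s,t}\operatorname{Cov}(\mathbb I(U\le s),\mathbb I(V\le t))\le C\operatorname{Cov}(U,V)^{1/3}.$$

**Lemma 5.2** (Gärtner–Ellis, [6, Theorem 2.3.6]). *Let $Y_n$ be random vectors in $\mathbb R^d$ and let $s_n\to\infty$. Suppose that $s_n^{-1}\log E\exp(s_n\,b\cdot Y_n)\to\Lambda(b)$ for all $b$, where $\Lambda$ is finite and differentiable. Then $Y_n$ satisfies the large deviation principle with speed $s_n$, and its good rate function is the Legendre transform of $\Lambda$.*

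**Lemma 5.3** ([1]). *Let $Y_n$ be bounded processes on a totally bounded pseudometric space $(T,d)$. Suppose that their finite-dimensional distributions satisfy large deviation principles with speed $s_n$ and good rate functions, and that for every $\tau>0$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}s_n^{-1}\log P\Big(\sup_{d(s,t)\le\eta}|Y_n(t)-Y_n(s)|>\tau\Big)=-\infty .$$
*Then $Y_n$ satisfies the large deviation principle in $\ell^\infty(T)$ with speed $s_n$. Its rate function is good and equals the supremum of the finite-dimensional rate functions.*

## References

[1] M. A. Arcones, *The large deviation principle for stochastic processes. I*, Theory Probab. Appl. **47** (2003), 567–583.

[2] P. Barbe and P. Bertail, *The Weighted Bootstrap*, Lecture Notes in Statistics 98, Springer, New York, 1995.

[3] M. Birkner, A. Greven, and F. den Hollander, *Quenched large deviation principle for words in a letter sequence*, Probab. Theory Related Fields **148** (2010), 403–456.

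[4] T. Bodineau and G. Giacomin, *On the localization transition of random copolymers near selective interfaces*, J. Stat. Phys. **117** (2004), 801–818.

[5] M. Csörgő and P. Révész, *How big are the increments of a Wiener process?*, Ann. Probab. **7** (1979), 731–737.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.

[7] M. Ermakov, *A moderate deviation principle for empirical bootstrap measure*, arXiv:1206.1459.

[8] P. Hall, *On the relative performance of bootstrap and Edgeworth approximations of a distribution function*, J. Multivariate Anal. **35** (1990), 108–129.

[9] E. Hwang, *Weak convergence for stationary bootstrap empirical processes of associated sequences*, J. Korean Math. Soc. **58** (2021), 237–264.

[10] B.-Y. Jing, *On the relative performance of the block bootstrap for dependent data*, Comm. Statist. Theory Methods **26** (1997), 1313–1328.

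[11] S. Louhichi, *Weak convergence for empirical processes of associated sequences*, Ann. Inst. H. Poincaré Probab. Statist. **36** (2000), 547–567.

[12] C. M. Newman, *Normal fluctuations and the FKG inequalities*, Comm. Math. Phys. **74** (1980), 119–128.

[13] M. Peligrad, *On the blockwise bootstrap for empirical processes for stationary sequences*, Ann. Probab. **26** (1998), 877–901.

[14] D. N. Politis and J. P. Romano, *The stationary bootstrap*, J. Amer. Statist. Assoc. **89** (1994), 1303–1313.

[15] G. G. Roussas, *Kernel estimates under association: strong uniform consistency*, Statist. Probab. Lett. **12** (1991), 393–403.

[16] Q. M. Shao and H. Yu, *Weak convergence for weighted empirical processes of dependent sequences*, Ann. Probab. **24** (1996), 2098–2127.

[17] J. Trashorras and O. Wintenberger, *Large deviations for bootstrapped empirical measures*, Bernoulli **20** (2014), 1845–1878.

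[18] A. T. A. Wood, *Bootstrap relative errors and sub-exponential distributions*, Bernoulli **6** (2000), 809–834.

[19] L. Wu, *Large deviations, moderate deviations and LIL for empirical processes*, Ann. Probab. **22** (1994), 17–27.

[20] H. Yu, *A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences*, Probab. Theory Related Fields **95** (1993), 357–370.
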